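# A Short Convergence Proof for Distributed Dual Averaging under Communication Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the theorem of Tsianos and Rabbat [1] that distributed dual averaging with re-weighted subgradients converges, at rate $O(T^{-0.5})$, under fixed communication delays and general stochastic consensus protocols. The proof follows a single quantity, the weighted average of the optimal values of the local projection problems. It uses no centralized comparison sequence, no continuity property of the projection and no mixing estimate. We also show that the spectral constant stated in [1] is not valid in general, and we recover it exactly whenever the mixing inequality used there holds.

## I. INTRODUCTION

This paper revisits the convergence of distributed dual averaging on a network whose links have fixed delays. The main result of Tsianos and Rabbat [1, Theorem 2] is that the algorithm reaches the optimum even if the consensus matrix is not doubly stochastic, provided each node rescales its subgradients. We derive this result, with an explicit rate, from one telescoping sum and the triangle inequality.

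The analysis in [1] adapts that of Duchi, Agarwal and Wainwright [2]. One averages the dual variables over the network and projects the average to obtain a fictitious centralized sequence. Three estimates are then needed: a regret bound for that sequence, a Lipschitz bound for the projection, and a bound on the distance of each dual variable from the average. The last requires unrolling the recursion and invoking a convergence theorem for Markov chains. Comparison with a centralized sequence remains the method of later work, including the analysis of push-sum with delays in [3] and the recent monograph [4, Section 3.3].

Our observation is that the telescoping argument behind the regret bound can be run on the network itself. It then produces a negative quadratic term for every link, and these terms pay for all disagreement between the nodes. The centralized sequence and the other two estimates become unnecessary. Both underlying ideas have precedents. Tracking the optimal value of the projection problem is Nesterov's argument for one processor [5], and is closely related to the "be the leader" argument of Kalai and Vempala [6]. Lyapunov functions whose change is a sum of squared differences over links are used for consensus by Nedić, Olshevsky, Ozdaglar and Tsitsiklis [7] and, with non-uniform weights and estimates along paths, by Nedić and Liu [8]. We have not seen the two combined in this way.

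The statements in [1] need two clarifications. First, the convergence theorem tacitly assumes that the delayed consensus matrix is primitive and that the step sizes make the error bound vanish. We state these assumptions and add no others. Second, the explicit constant of [1, Theorem 3] rests on a mixing inequality that can fail, and we give a two-node counterexample to that theorem as printed. Under the inequality, we recover the same constant. This supplement uses the classical comparison argument and is not needed for convergence or for the $O(T^{-0.5})$ rate.

Section II fixes the setting. Section III describes the delay model and contains the whole convergence proof. Section IV examines the constants, and Section V concludes.

## II. DISTRIBUTED DUAL AVERAGING

The compute nodes $V=\{1,\dots,n\}$ of a network seek to minimize

$$f(x)=\frac1n\sum_{i\in V} f_i(x) \tag{1}$$

over a nonempty closed convex set $\mathcal X\subseteq\mathbb R^d$. Node $i$ knows only $f_i$. As in [1], each $f_i$ is convex and $L$-Lipschitz on $\mathcal X$ for an arbitrary norm $\|\cdot\|$, and the subgradients used satisfy $\|g\|_*\le L$ in the dual norm. We fix a proximal function $\psi\ge0$ that is 1-strongly convex for $\|\cdot\|$, and positive non-increasing step sizes $a(0),a(1),\dots$.

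Each node stores a dual variable $z_i$. In one iteration it averages the dual variables it receives, with weights from a row stochastic matrix $P$, and adds a local subgradient. It then computes its estimate $x_i$ using the projection

$$\Pi(z,a)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle z,x\rangle+\frac{\psi(x)}a\Big\}. \tag{2}$$

We need one fact about (2). If $F$ is an affine function plus $\psi/a$, and $u$ minimizes $F$ over $\mathcal X$, then

$$F(x)\ge F(u)+\frac{\|x-u\|^2}{2a}\qquad\text{for all }x\in\mathcal X. \tag{3}$$

Indeed, for $0<\theta<1$, minimality and strong convexity give

$$F(u)\le F\big((1-\theta)u+\theta x\big)\le(1-\theta)F(u)+\theta F(x)-\frac{\theta(1-\theta)}{2a}\|x-u\|^2 .$$

Subtract $F(u)$, divide by $\theta$ and let $\theta\to0$.

## III. ANALYSIS WITH DELAYS

### A. Fixed Delay Model

We use the model of [1], [9]. A link from $j$ to $i\neq j$ with $P_{ij}>0$ and delay $b_{ji}$ is replaced by a chain of $b_{ji}$ relays. Each relay copies the value of its predecessor, and $i$ gives weight $P_{ij}$ to the end of the chain. With $b$ relays in total, this defines a row stochastic matrix $Q$ on $n+b$ nodes.

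We assume that $Q$ is *primitive*, meaning that some power of $Q$ has all entries positive. This is implicit in [1], whose inequality (29) makes every row of $Q^r$ converge to a positive vector. It holds for all choices of delays if $P$ is irreducible and has a positive diagonal entry. Section IV-B shows that it cannot be dropped.

Let $\pi>0$ be the stationary distribution of $Q$, and put $c_i=1/(n\pi_i)$. Starting from $z_i(1)=0$, as in [1, (12)], the algorithm runs for $t\ge1$ as

$$x_i(t)=\Pi\big(z_i(t),a(t-1)\big),\qquad z_i(t+1)=\sum_jQ_{ij}z_j(t)+c_ig_i(t). \tag{4}$$

Here $g_i(t)\in\partial f_i(x_i(t))$ at compute nodes and $g_i(t)=0$ at relays. Indices range over all $n+b$ nodes unless restricted to $V$. The output of node $k\in V$ is $\hat x_k(T)=\frac1T\sum_{t=1}^Tx_k(t)$.

The network enters our bound through two numbers. Let $m\ge0$ be an integer such that some column of $Q^m$, say column $o$, is positive. Let $w$ be the smallest positive value of $\pi_iQ_{ij}$. We write

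$$\Gamma=\frac{4m+1}{\sqrt w}.$$

### B. Convergence for General Consensus Matrices

Fix $x^*\in\mathcal X$ and define

$$F_i^t(x)=\langle z_i(t),x-x^*\rangle+\frac{\psi(x)}{a(t-1)},\qquad M(t)=\sum_i\pi_iF_i^t(x_i(t)). \tag{5}$$

By (4), $x_i(t)$ minimizes $F_i^t$ over $\mathcal X$. We also record the largest jump of the estimates across a link in iteration $t$:

$$\delta(t)=\max_{i,j:\;Q_{ij}>0}\|x_i(t+1)-x_j(t)\|. \tag{6}$$

*Lemma 1:* For arbitrary vectors $g_i(t)$, $i\in V$, the updates (4) satisfy

$$\sum_{t=1}^T\frac1n\sum_{i\in V}\langle g_i(t),x_i(t+1)-x^*\rangle\le\frac{\psi(x^*)}{a(T)}-\sum_{t=1}^T\frac{w\,\delta(t)^2}{2a(t-1)}. \tag{7}$$

*Proof:* The rows of $Q$ sum to one and $\psi/a(t)\ge\psi/a(t-1)$. So (4), followed by (3), gives for every $x\in\mathcal X$

$$\begin{aligned}F_i^{t+1}(x)&\ge\sum_jQ_{ij}F_j^t(x)+c_i\langle g_i(t),x-x^*\rangle\\&\ge\sum_jQ_{ij}\Big[F_j^t(x_j(t))+\frac{\|x-x_j(t)\|^2}{2a(t-1)}\Big]+c_i\langle g_i(t),x-x^*\rangle.\end{aligned}$$

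Put $x=x_i(t+1)$, multiply by $\pi_i$ and sum over $i$. Of the squares, keep only one that attains the maximum in (6). Since $\sum_i\pi_iQ_{ij}=\pi_j$ and $\pi_ic_i=1/n$, we get

$$M(t+1)\ge M(t)+\frac{w\,\delta(t)^2}{2a(t-1)}+\frac1n\sum_{i\in V}\langle g_i(t),x_i(t+1)-x^*\rangle .$$

Now sum over $t$, using $M(1)\ge0$ and $M(T+1)\le\sum_i\pi_iF_i^{T+1}(x^*)=\psi(x^*)/a(T)$. ∎

We next relate the left side of (7) to the objective. For $i,k\in V$ and any point $v$, the Lipschitz and subgradient inequalities give

$$\begin{aligned}f_i(x_k(t))-f_i(x^*)&\le L\|x_k(t)-x_i(t)\|+\langle g_i(t),x_i(t)-x^*\rangle\\&\le L\|x_k(t)-x_i(t)\|+L\|x_i(t)-v\|+\langle g_i(t),v-x^*\rangle.\end{aligned} \tag{8}$$

We take $v=x_i(t+1)$ and bound the two distances by walking backwards in time. All nodes start at the same point, so (6) remains true if we set $x_i(t)=x_i(1)$ and $\delta(t)=0$ for $t\le0$. From any node $i$ there is a walk $i=i_0,i_1,\dots,i_m=o$ along positive entries of $Q$. Applying (6) to consecutive points of the sequence $x_{i_r}(t-r)$ shows that

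$$\|x_i(t)-x_o(t-m)\|\le\Delta(t):=\delta(t-1)+\dots+\delta(t-m).$$

Thus all estimates at time $t$ lie within $\Delta(t)$ of one point. By (6), all estimates at time $t+1$ lie within $\delta(t)+\Delta(t)$ of that point. Hence

$$\|x_k(t)-x_i(t)\|+\|x_i(t)-x_i(t+1)\|\le\delta(t)+4\Delta(t). \tag{9}$$

Summed over $1\le t\le T$, the right side is at most $(4m+1)\sum_{t=1}^T\delta(t)$. Averaging (8) over $i\in V$, summing over $t$ and inserting (7), we find

$$\sum_{t=1}^T\big[f(x_k(t))-f(x^*)\big]\le\frac{\psi(x^*)}{a(T)}+\sum_{t=1}^T\Big[(4m+1)L\,\delta(t)-\frac{w\,\delta(t)^2}{2a(t-1)}\Big].$$

Each bracket on the right is a quadratic in $\delta(t)$ with maximum $\Gamma^2L^2a(t-1)/2$. Dividing by $T$ and using the convexity of $f$ completes the proof of the main theorem.

*Theorem 1:* Let $P$ be a stochastic protocol with fixed link delays such that $Q$ is primitive, and let the step sizes be positive and non-increasing. For every $k\in V$, $x^*\in\mathcal X$ and $T\ge1$, the updates (4) satisfy

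$$f(\hat x_k(T))-f(x^*)\le\frac{\psi(x^*)}{Ta(T)}+\frac{\Gamma^2L^2}{2T}\sum_{t=1}^Ta(t-1). \tag{10}$$

In particular, if $a(t)\to0$ and $ta(t)\to\infty$, then $f(\hat x_k(T))\to\inf_{\mathcal X}f$ at every compute node.

This is [1, Theorem 2]. The two conditions on $a(t)$ are exactly those under which the bound of [1, (25), (30)] tends to zero.

To read off the rate, suppose that $\psi(x^*)\le R^2$. For steps of the form $a(t)=A/\sqrt t$ we always set $a(0)=a(1)$, so that $\sum_{t=1}^Ta(t-1)\le2A\sqrt T$. Then (10) becomes

$$f(\hat x_k(T))-f(x^*)\le\begin{cases}(1+\Gamma^2)\,RL/\sqrt T&\text{if }a(t)=R/(L\sqrt t),\\[2pt]2\Gamma\,RL/\sqrt T&\text{if }a(t)=R/(\Gamma L\sqrt t).\end{cases} \tag{11}$$

Neither bound has a logarithmic factor in $T$. For a single processor, $m=0$ and $\Gamma=1$, and (10) is the usual bound for dual averaging.

## IV. COMMENTS AND IMPLICATIONS

We now make the dependence on the delays explicit and compare (11) with [1, Theorem 3]. For doubly stochastic $P$ and $a(t)=R/(L\sqrt t)$, that theorem asserts

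$$f(\hat x_k(T))-f(x^*)\le(1+3K)\frac{2RL}{\sqrt T},\qquad K=\frac{(n+b)^{3/2}}n\frac{\lambda}{1-\sqrt\lambda}+1+\frac{n+b}n . \tag{12}$$

There $\lambda$ is the second largest eigenvalue $\lambda_2$ of the lazy additive reversibilization $\frac12I+\frac14(Q+Q^*)$, where $Q^*$ is the adjoint of $Q$ in $\ell^2(\pi)$.

### A. Stochastic $P$ with a self-loop, fixed edge delays

Let $P$ be irreducible, with stationary distribution $\nu$ and smallest positive entry $p$. Give mass $\nu_i$ to compute node $i$, and mass $\nu_iP_{ij}$ to each relay on the link from $j$ to $i$. These masses are stationary for $Q$: they are constant along each chain, and the balance equation at a compute node $j$ is $\sum_i\nu_iP_{ij}=\nu_j$. (The doubly stochastic case appears in [9].) Their total is at most $1+b\nu_{\max}$, so

$$\pi_i\ge\frac{\nu_i}{1+b\nu_{\max}}\quad(i\in V),\qquad w\ge\frac{p\,\nu_{\min}}{1+b\nu_{\max}}. \tag{13}$$

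Suppose also that $P_{oo}>0$ for some $o$. A walk can take a shortest path to $o$ and wait there, so $m=n+b-1$ is admissible. Thus $\Gamma=O(b^{3/2})$ for fixed $P$. If $P$ is doubly stochastic, the second step size in (11) gives

$$f(\hat x_k(T))-f(x^*)\le\frac{8(n+b)^{3/2}}{\sqrt p}\,\frac{RL}{\sqrt T}. \tag{14}$$

This is the $O(b^{3/2})$ dependence announced in [1], with no other factor depending on the delays.

In (12), by contrast, $\lambda_2$ depends on $b$. Take a longest chain, with $B\ge b/n^2$ relays, and assume $B\ge2$. Let $h$ equal $\sin(r\theta)$ at its $r$th relay and zero elsewhere, where $(B+1)\theta$ is one full period. Then $h$ has $\pi$-mean zero and $\langle h,Qh\rangle_\pi=\cos\theta\,\langle h,h\rangle_\pi$. Hence $\lambda_2\ge(1+\cos\theta)/2$, and $K=\Omega(b^{7/2})$. Since $1+\Gamma^2=O(b^3)$, the first bound in (11) improves on (12), at the same step size, for every such fixed $P$ and all large $b$.

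### B. Doubly stochastic $P$ close to periodic, no delays

The bound (12) with $\lambda=\lambda_2$ is false in general. Take $n=2$, $b=0$, $\mathcal X=[-1,3]$, $\psi(x)=x^2/2$ and

$$f_1(x)=|x+\tfrac12|,\qquad f_2(x)=|x-\tfrac12|,\qquad P=\begin{pmatrix}\varepsilon&1-\varepsilon\\1-\varepsilon&\varepsilon\end{pmatrix}.$$

Then $f(x)=\max\{|x|,\frac12\}$, $c_1=c_2=1$ and $\lambda_2=\varepsilon$. We may take $x^*=0$, $R=L=1$ and $a(t)=1/\sqrt t$.

First let $\varepsilon=0$. We claim that $z_1(t)=-z_2(t)=(-1)^t(t-1)$. This holds at $t=2$ because both nodes start at $0$. Suppose it holds at some $t\ge2$. Then $x_i(t)$ is the point of $[-1,3]$ nearest to $-z_i(t)/\sqrt{t-1}$, so $|x_i(t)|\ge1$ and $g_i(t)=-\operatorname{sign}z_i(t)$. The claim follows at $t+1$.

Each node therefore eventually alternates between $-1$ and $3$. Its running average tends to $1$, and its error tends to $\frac12$. So irreducibility alone does not give convergence.

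Now fix $T$ so large that this error exceeds $14/\sqrt T$, which is the right side of (12) at $\varepsilon=0$. No iterate equals $\pm\frac12$, so the first $T$ iterates are continuous in $\varepsilon$ at $0$, as is $K$. Hence (12) also fails for small $\varepsilon>0$, when $P$ is symmetric and has all entries positive.

The cause is [1, (29)]. It applies to $Q$ an estimate of Fill [10] that is valid for the lazy chain $(I+Q)/2$.

### C. Doubly stochastic $P$ with a mixing bound, fixed edge delays

In the form in which it is used, [1, (29)] states that

$$\big\|[Q^r]_{i,:}-\pi\big\|_1\le\sqrt{\lambda^{r+1}/\pi_i}\qquad(i\in V,\ r\ge1). \tag{15}$$

When (15) holds, (12) can be sharper than (11), as it can be on large, well-connected networks. For completeness we derive it from Lemma 1, using the comparison argument of [2].

Put $\bar g(t)=\frac1n\sum_{i\in V}g_i(t)$, $\bar z(t)=\sum_{s=1}^{t-1}\bar g(s)$ and $y(t)=\Pi(\bar z(t),a(t-1))$. Unrolling (4) gives, for $i\in V$,

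$$z_i(t)-\bar z(t)=\sum_{r=0}^{t-2}\sum_{j\in V}\big([Q^r]_{ij}-\pi_j\big)c_jg_j(t-1-r).$$

By (13), $\pi_j\ge1/(n+b)$ and $c_j\le(n+b)/n$ on $V$. The term $r=0$ equals $c_ig_i(t-1)-\bar g(t-1)$ and has dual norm at most $(1+\frac{n+b}n)L$. Summing (15) over the other terms yields $\|z_i(t)-\bar z(t)\|_*\le KL$. Adding the two instances of (3) for the minimizers $x_i(t)$ and $y(t)$ gives

$$\|x_i(t)-y(t)\|^2\le a(t-1)\,\langle z_i(t)-\bar z(t),\,y(t)-x_i(t)\rangle,$$

so $\|x_i(t)-y(t)\|\le KL\,a(t-1)$. Averaging (8) over $i\in V$ with $v=y(t+1)$, we obtain

$$f(x_k(t))-f(x^*)\le3KL^2a(t-1)+L\|y(t+1)-y(t)\|+\langle\bar g(t),y(t+1)-x^*\rangle .$$

Sum over $t$ and apply Lemma 1 to a single node with inputs $\bar g(t)$. For that node $w=1$ and $\delta(t)=\|y(t+1)-y(t)\|$. Since $L\delta-\delta^2/(2a)\le L^2a/2$, convexity of $f$ gives

$$f(\hat x_k(T))-f(x^*)\le\frac{\psi(x^*)}{Ta(T)}+\Big(\frac12+3K\Big)\frac{L^2}T\sum_{t=1}^Ta(t-1).$$

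Substituting the step size proves the corrected form of [1, Theorem 3].

*Theorem 2:* In the setting of Theorem 1, let $P$ be doubly stochastic, $\psi(x^*)\le R^2$ and $a(t)=R/(L\sqrt t)$. Then (12) holds for every $\lambda\in[0,1)$ that satisfies (15).

If (15) is known only with exponent $r$ in place of $r+1$, the same proof gives (12) with $\sqrt\lambda$ in place of $\lambda$ in the numerator of $K$.

## V. SUMMARY AND FUTURE WORK

We proved that distributed dual averaging converges at rate $O(T^{-0.5})$ under fixed delays and general stochastic protocols by telescoping one weighted sum of optimal values. The argument uses only two facts about the network: $\pi$ is stationary, and all nodes can reach a common node by walks of equal length. It also gives a constant that is polynomial in the total delay whenever the protocol has a self-loop. The spectral constant of [1] fails for some nearly periodic protocols, but holds under the mixing inequality from which it was derived.

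Lemma 1 keeps only one squared jump per iteration. Keeping all of them and averaging over many walks may improve $\Gamma$. It would also be of interest to adapt the argument to random delays, where there is no fixed stationary distribution with which to weight the subgradients.
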